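# Variance-Aware Generalized Linear Bandits with Unknown Links: Minimax Rates up to Dimension Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies variance-aware regret in generalized linear bandits when the learner knows neither the reward variances nor the link function. With a known link, regret $\widetilde O(d\sqrt V+d)$ is attainable in dimension $d$, where $V$ is the total variance of the played arms. The horizon $T$ then enters only through logarithms. We show that this fails for an unknown link, and we determine what replaces it. Suppose that rewards are bounded, arm sets are finite and adversarial, and the link has slope between known constants $\kappa<1<L$. Let its derivative be $M$-Lipschitz for a known $M\in[1,\infty]$, where $M=\infty$ imposes no restriction. For $d\gtrsim\log T$ and $1\le V\le T$, the minimax regret is
$$\min\big\{\,M+\sqrt{MV},\ \ T^{1/3}+V^{2/5}T^{1/5},\ \ \sqrt T\,\big\}$$
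up to factors polynomial in $d$ and $\log T$. Thus smooth unknown links permit horizon-free regret, while rough ones cost $T^{1/3}$ even at constant total variance. Our algorithms do not need to know $V$, and they handle any fixed number of lexicographically ordered objectives with bounded trade-offs. Their running time is exponential in $d$.

## 1 Introduction

In a generalized linear bandit (GLB), the mean reward of an arm $x\in\mathbb R^d$ is $\mu(x^\top\theta_*)$ for an increasing link $\mu$ (Filippi et al., 2010). Worst-case regret grows as $\sqrt T$ even when rewards are almost deterministic. Variance-aware algorithms replace $T$ by the total variance $V_T$ of the observed rewards. For linear bandits, Zhao et al. (2023a) obtain $\widetilde O(d\sqrt{V_T}+d)$ without knowing the variances. Anonymous (2027) extends this guarantee to lexicographic GLBs (LGLBs), in which $m$ objectives are ranked by priority. That work lowers the variance-independent term of Zhao et al. (2023b) from $\sqrt{dT}$ to $d$.

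These algorithms are given the links exactly, and they estimate variances from residuals computed with those links. Yet the lexicographic optimal arm does not depend on the links, because increasing maps preserve every comparison. A learner that lacks a model of the noise is also unlikely to have an exact model of the link. This leads to the following question.

*How much of the benefit of low variance survives when the link is unknown too?*

We answer it up to polynomial factors in the dimension. Table 1 compares the results with earlier work.

- **Rough links.** Given only bounds on the slope, LF-LGLB attains $T^{1/3}+V_T^{2/5}T^{1/5}$, capped at $\sqrt T$. If the variance does not depend on the arm, the same algorithm attains $T^{1/3}+\sqrt{V_T}$.
- **Smooth links.** Given that $\dot\mu$ is $M$-Lipschitz, Smooth-LGLB attains $M+\sqrt{MV_T}$.
- **Lower bounds.** For $d\gtrsim\log T$, the minimum of these rates in $M$, $V_T$ and $T$ cannot be improved. This holds with one objective, two arms per round, and slopes known to within one percent.

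**Table 1:** Regret for the first objective. Logarithms and the dependence on $\kappa,L,m,\lambda$ are omitted.

| Result | Regret | Link | Further conditions |
|---|---|---|---|
| Zhao et al. (2023b) | $d\sqrt{V_T}+\sqrt{dT}$ | known | known variances |
| Anonymous (2027) | $d\sqrt{V_T}+d$ | known | |
| Kang et al. (2026) | $dK^{3/2}\sqrt T$ | unknown | $K$ i.i.d. arms, known density |
| Theorem 1 | $\min\{d^2T^{1/3}+d^{6/5}V_T^{2/5}T^{1/5},\ d\sqrt T\}$ | unknown | |
| Theorem 1 | $d\sqrt{V_T}+d^2T^{1/3}$ | unknown | arm-independent variance |
| Theorem 2 | $d^3\sqrt{MV_T}+d^5M$ | unknown | $\dot\mu$ is $M$-Lipschitz |

The rates have a common explanation. A link can absorb a separate small discrepancy at each of $J\le M$ reward levels. This lets $J$ unrelated decision problems hide in $O(\log J)$ dimensions. Inspecting all of them costs $J+\sqrt{JV}$, and overlooking one costs $T/J^2$. The upper bounds show that nothing substantially worse can happen. Appendix A discusses related work and the origin of the techniques.

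## 2 Problem Setting

**Notation.** The number of objectives $m$ is fixed, and $T\ge64$. The letters $C,c$ denote positive constants that depend only on $m$ unless stated otherwise. The symbol $\widetilde O$ hides such constants and polylogarithms in $T,d,r,1+\lambda,1/\delta$.

Objective $i\in[m]$ has mean reward $f^i(x)=\mu^i(x^\top\theta_*^i)$. In round $t$, the environment uses the past to choose a finite arm set $\mathcal A_t\subset\mathbb R^d$ of any size. For each $x\in\mathcal A_t$, it also chooses a reward distribution with mean $(f^i(x))_{i\in[m]}$. The learner sees $\mathcal A_t$, plays $x_t$, and observes $y_t^i=f^i(x_t)+\epsilon_t^i$ for every $i$.

Let $\sigma_t^2(x)$ be the largest of the $m$ reward variances of arm $x$, and define
$$V_T=\sum_{t=1}^T\sigma_t^2(x_t),\qquad \bar V_T=\sum_{t=1}^T\max_{x\in\mathcal A_t}\sigma_t^2(x).$$
The two totals coincide when the variance does not depend on the arm.

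Let $x_t^*$ be an arm whose mean vector is lexicographically largest in $\mathcal A_t$. Put $\Delta_t^i(x)=f^i(x_t^*)-f^i(x)$. The regret of objective $i$ is $R^i(T)=\sum_t\Delta_t^i(x_t)$.

**Assumption 1** *Arms and parameters have Euclidean norm at most 1, and $|y_t^i|\le1$.*

**Assumption 2** *Each $\mu^i:[-1,1]\to[-1,1]$ is continuously differentiable with $\kappa\le\dot\mu^i\le L$, where $0<\kappa\le1\le L$.*

**Assumption 3** *For some $\lambda\ge0$, we have $\Delta_t^i(x)\ge-\lambda\max_{j<i}\Delta_t^j(x)$ for all $t$, all $x\in\mathcal A_t$ and all $i\ge2$.*

Up to normalization, these are the assumptions of Anonymous (2027). Assumption 3 is vacuous for $m=1$. The learner knows $T,\kappa,L,\lambda$, but not the links, parameters or variances. We write
$$r=L/\kappa,\qquad\Gamma=rd,\qquad\Lambda_i=1+\lambda+\dots+\lambda^{i-1}.$$
Among the upper bounds, only Theorem 2 uses the next assumption.

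**Assumption 4** *Each $\dot\mu^i$ is $M$-Lipschitz for a known $M\ge1$.*

## 3 Algorithms

Both algorithms use the following quantities, where $c_0$ is a sufficiently large constant:
$$w_i=(1+2\lambda)^{1-i},\qquad v_i=(1+2\lambda r)^{1-i},\qquad\gamma=(v_m/(mT))^{10},$$
$$N=\lceil30d\ln(1/\gamma)\rceil,\qquad\iota=c_0\big(d\ln(1/\gamma)+\ln(1/\delta)\big),\qquad D=c_0r^2N\ln^2T.$$

### 3.1 Slab Confidence Sets

Let $\Theta$ be a $\gamma$-net of the unit ball with $|\Theta|\le(3/\gamma)^d$. For $\theta\in\Theta$, let $\mathcal F_\theta$ contain all functions $x\mapsto\mu(x^\top\theta)$ such that $\mu:\mathbb R\to\mathbb R$ has difference quotients in $[\kappa,L]$ and maps $[-1,1]$ into itself. Each $\mathcal F_\theta$ is convex. Put $\mathcal F=\bigcup_\theta\mathcal F_\theta$.

A union bound over all links would be too expensive, so we test residuals only on intersections of two slabs. Write $[z]$ for $z$ rounded down to $\gamma\mathbb Z$. Let $\mathcal S$ consist of the subsets of the unit ball of the form
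$$\{x:[x^\top\theta]\in I,\ [x^\top\theta']\in I'\},$$
where $\theta,\theta'\in\Theta$ and $I,I'$ are intervals. Then $\ln|\mathcal S|=O(d\ln(1/\gamma))$.

The algorithms designate a set $\mathcal E$ of *probing rounds*. The confidence set $\mathcal C_t^i$ contains each $f\in\mathcal F$ such that, for every $S\in\mathcal S$,
$$\Big|\sum(y_s^i-f(x_s))\Big|\le\sqrt{\iota\sum(y_s^i-f(x_s))^2}+\iota.\tag{1}$$
Both sums run over $s\in\mathcal E$ with $s<t$ and $x_s\in S$. Define
$$\underline f_t^i(x)=\min_{f\in\mathcal C_t^i}f(x)-L\gamma,\qquad\overline f_t^i(x)=\max_{f\in\mathcal C_t^i}f(x)+L\gamma,$$
$$\mathcal B_t=\Big\{x\in\mathcal A_t:\sum_iw_i\overline f_t^i(x)\ge\max_{x'\in\mathcal A_t}\sum_iw_i\underline f_t^i(x')\Big\},$$
$$W_t=\max_{x\in\mathcal B_t}\sum_iw_i\big(\overline f_t^i(x)-\underline f_t^i(x)\big)\le3m.$$
Let $e_t$ attain the last maximum. A probing round always plays $e_t$. If a confidence set or candidate set ever becomes empty, the learner plays arbitrarily from then on.

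### 3.2 Link-Free Algorithm: LF-LGLB

**Structural Overview.** LF-LGLB keeps weights on candidates $\boldsymbol\theta=(\theta^1,\dots,\theta^m)\in\Theta^m$ and places no weights on links. Each candidate receives a score that is optimistic for every link still compatible with it. Occasional probing narrows the range of compatible links, which makes the scores less noisy. An observable cost $Z$ triggers restarts, so the variance need not be known.

> **Algorithm 1: LF-LGLB**
>
> For $s=1,2,\dots$ and $j=1,\dots,s$, run one epoch as follows.
>
> Set $\alpha=2^{-s}/D$, $\pi=2^{-j}$, $\eta=\alpha/(30m)$, $\mathcal E=\emptyset$ and $Z=0$. Give every candidate weight $|\Theta|^{-m}$.
>
> While $Z\le\iota/\alpha$ and rounds remain:
> 1. Observe $\mathcal A_t$ and compute $\mathcal B_t,e_t,W_t$.
> 2. With probability $\pi$, *probe*: play $e_t$, add $t$ to $\mathcal E$, and add $W_t$ to $Z$.
> 3. Otherwise *score*: play $x_t\sim\rho$ from (3), and compute $\hat G_t$ from (4). Add $\pi W_t+\alpha\mathbb E_p\hat G_t^2$ to $Z$, and divide the weight of each $\boldsymbol\theta$ by $1-\eta\hat G_t(\boldsymbol\theta)$.

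**Model Update.** In a scoring round, let
$$\mathcal G^i_{\boldsymbol\theta}=\{f\in\mathcal F_{\theta^i}:\underline f_t^i\le f\le\overline f_t^i\text{ on }\mathcal B_t\}.$$
Delete every candidate for which one of these sets is empty, and let $p$ be the normalized remaining weights. Candidate $\boldsymbol\theta$ recommends an arm $a(\boldsymbol\theta)\in\arg\max_{x\in\mathcal B_t}x^\top\sum_iv_i\theta^i$. Let $q$ be the law of this arm under $p$. With $\psi(z)=z-|z|/6$, define the concave functional
$$G_{\boldsymbol\theta}(f)=\mathbb E_{x\sim q}\,\psi\big(f(a(\boldsymbol\theta))-f(x)\big).$$

For each $i$, choose multipliers $K^i(\boldsymbol\theta,x)$ on the support of $p\otimes q$ such that
$$\mathbb E_pK^i(\cdot,x)=0\ \ \forall x,\qquad\mathbb E_p\mathbb E_q(K^i)^2\le D,\qquad\mathbb E_p\max_{f\in\mathcal G^i_{\boldsymbol\theta}}\big[G_{\boldsymbol\theta}(f)-\mathbb E_qK^if\big]\le\frac1T.\tag{2}$$
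Lemma 8 shows that they exist. Put $\chi(x)=\sum_i\mathbb E_pK^i(\cdot,x)^2$. The sampling distribution favors arms with large multipliers:
$$\rho(x)=q(x)\big(1-\pi+\pi\chi(x)/\mathbb E_q\chi\big),\tag{3}$$
where $0/0=1$. Obtain $\hat K^i$ by clipping $K^iq/\rho$ to $[-1/\alpha,1/\alpha]$ and subtracting its $p$-mean for each $x$. The score is
$$\hat G_t(\boldsymbol\theta)=\sum_iw_i\Big[c^i(\boldsymbol\theta)+\hat K^i(\boldsymbol\theta,x_t)\big(y_t^i-\underline f_t^i(x_t)\big)\Big],\tag{4}$$
where $c^i(\boldsymbol\theta)=\max_{f\in\mathcal G^i_{\boldsymbol\theta}}\big[G_{\boldsymbol\theta}(f)-\mathbb E_\rho\hat K^i(f-\underline f_t^i)\big]$.

**Theorem 1** *Under Assumptions 1–3, with probability at least $1-\delta$, LF-LGLB satisfies for all $i\in[m]$*
$$R^i(T)\le\widetilde O\Big(\Lambda_i\min\Big\{\Gamma^2T^{1/3}+\Gamma^{6/5}V_T^{2/5}T^{1/5},\ \ \Gamma^2T^{1/3}+\Gamma\sqrt{\bar V_T},\ \ \Gamma\sqrt T\Big\}\Big).$$

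**Remark 1** Ignoring $\Gamma$ and $\Lambda_i$, the dependence on $V_T$ has three regimes. The bound is $T^{1/3}$ for $V_T\le T^{1/3}$. It is $V_T^{2/5}T^{1/5}$ for $T^{1/3}\le V_T\le T^{3/4}$, and $\sqrt T$ beyond that. For arm-independent variance, the term $\Lambda_i(L/\kappa)d\sqrt{V_T}$ has the same form as the leading term for known links in Anonymous (2027). One difference is that our $V_T$ involves all objectives, whereas that work uses only objectives $1,\dots,i$.

### 3.3 Horizon-Free Algorithm: Smooth-LGLB

A smooth link is nearly linear on a short range of rewards. Smooth-LGLB probes until it knows the relevant range. It then learns reward *differences* with a separate linear model for each range. Set
$$\nu=\frac1{64mN\ln(4LT)},\qquad\tau=\frac{\nu\kappa^2}{28M}.$$
For each objective $i$ and integer label $k$, the algorithm keeps a set $\mathcal V_k^i\subseteq L\Theta$. It also runs the online forecaster $\hat f_t^i$ of Lemma 10, which serves only to reduce variance.

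> **Algorithm 2: Smooth-LGLB**
>
> In each round $t$, compute $\mathcal B_t,e_t,W_t$. If $W_t>w_m\tau$, play $e_t$ and add $t$ to $\mathcal E$. Otherwise *compare*:
> 1. Give objective $i$ the label $k_t^i=\lfloor\underline f_t^i(e_t)/\tau\rfloor$, and write $\mathcal V^i=\mathcal V^i_{k_t^i}$.
> 2. Let $\mathcal B_t'$ contain every maximizer of $x^\top\sum_iw_i\vartheta^i$ over $\mathcal B_t$, for every choice of $\vartheta^i\in\mathcal V^i$.
> 3. Choose $a_t,a_t'\in\mathcal B_t'$ to maximize $\sum_iw_i\max_{\vartheta,\vartheta'\in\mathcal V^i}(a_t-a_t')^\top(\vartheta-\vartheta')$. Call the maximum $\Omega_t$, and put $z_t=a_t-a_t'$.
> 4. Draw a uniform sign $\varsigma_t$. Play $a_t$ if $\varsigma_t=1$, and $a_t'$ otherwise.
> 5. Record $Y_t^i=\hat f_t^i(a_t)-\hat f_t^i(a_t')+2\varsigma_t(y_t^i-\hat f_t^i(x_t))$, and update the forecasters.

**Model Update.** The set $\mathcal V_k^i$ contains each $\vartheta\in L\Theta$ such that, for all $\vartheta'\in L\Theta$,
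$$\Big|\sum_s\operatorname{sgn}\big(z_s^\top(\vartheta-\vartheta')\big)(Y_s^i-z_s^\top\vartheta)\Big|\le\beta_k^i:=\sqrt{\iota P_k^i}+\iota+\frac{8\nu}{w_i}\sum_s\Omega_s.\tag{5}$$
Here $P_k^i=\sum_s(y_s^i-\hat f_s^i(x_s))^2$, and all sums run over past comparison rounds with $k_s^i=k$.

**Theorem 2** *Under Assumptions 1–4, with probability at least $1-\delta$, Smooth-LGLB satisfies for all $i\in[m]$*
$$R^i(T)\le\widetilde O\Big(\Lambda_i\big(\Gamma^3\sqrt{\Lambda_mMV_T}+\Gamma^5\Lambda_mM\big)\Big).$$

## 4 Lower Bounds

This section takes $m=1$. A variance bound imposed on an instance holds almost surely for every learner.

**Theorem 3** *Let $\zeta\in(0,1/2]$ and $d\ge C\zeta^{-2}\ln T$, and let $J$ be an integer with $1\le J\le\sqrt T/2$. Consider instances with at most two arms per round, $|\dot\mu-1|\le\zeta$ and $|\ddot\mu|\le J$. The following hold for every learner.*

*(a) Its expected regret exceeds $J/32$ on a noiseless instance with the identity link, or it is at least $T/(256J^2)$ on an instance with $V_T\le1$ and $\bar V_T\le T/J^2$.*

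*(b) For every $V>0$, its expected regret is at least $c\min\{\sqrt{JV},\,T/J^2,\,\sqrt T\}$ on an instance with $V_T\le V$.*

Let $\mathfrak R(T,V,M)$ be the minimax expected regret over instances that satisfy Assumptions 1, 2 and 4 and have $V_T\le V$. When $M=\infty$, Assumption 4 is dropped.

**Theorem 4** *Fix $\kappa<1<L$, and let constants depend on them. For $d\ge C\ln T$, $V\in[1,T]$ and $M\in[1,\infty]$,*
$$c\,\Psi\le\mathfrak R(T,V,M)\le\widetilde O(d^5)\,\Psi,\qquad\Psi=\min\big\{M+\sqrt{MV},\ T^{1/3}+V^{2/5}T^{1/5},\ \sqrt T\big\}.$$

**Remark 2** When $d$ is polylogarithmic in $T$ and at least $C\ln T$, Theorem 4 is tight up to polylogarithmic factors. Part (a) of Theorem 3 has two further consequences in this range.

First, suppose that a learner has polylogarithmic regret on noiseless linear instances, as known-link variance-aware algorithms do. Then it has regret $T/\mathrm{polylog}\,T$ on some instance with $V_T\le1$ and polylogarithmic $M$. So the knowledge of $M$ in Theorem 2 is necessary.

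Second, taking $J=\lfloor T^{1/3}\rfloor$ shows that any guarantee $A\sqrt{\bar V_T}+B$ for all links must have $A\ge cT^{1/6}$ or $B\ge cT^{1/3}$. So the additive $T^{1/3}$ in the second bound of Theorem 1 is also necessary.

## 5 Conclusion and Future Work

We determined how variance, horizon and link smoothness jointly govern regret when the link is unknown. Horizon-free variance-aware regret survives for smooth links. Under slope bounds alone and $d\gtrsim\log T$, the variance-independent term becomes $T^{1/3}$, and arm-dependent noise adds the term $V^{2/5}T^{1/5}$.

Several questions remain. We have not optimized the powers of $d$ and $L/\kappa$, and our lower bounds do not address $\Lambda_i$ or the range $d\ll\log T$. Both algorithms enumerate a net of parameters. We do not know whether the rates can be attained in polynomial time.

## A Related Work

**Variance-aware Bandits.** The bounds of Zhao et al. (2023a;b), Kim et al. (2026) and Anonymous (2027) require a known link. He and Gu (2025) give lower bounds for linear rewards.

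The closest work in technique is Jia et al. (2024). They distinguish variances chosen before and after the action, and their algorithm alternates discriminating plays with randomized ones. Their lower bounds hide one good action among many contexts. We borrow all three ideas. Their upper bounds depend on the eluder dimension and log-cardinality of the class, and for unknown links both grow polynomially with the inverse accuracy. Our lower bound fits their kind of instance into a GLB of logarithmic dimension, using nearly orthogonal features as in Du et al. (2020).

**Unknown Links.** Kang et al. (2026) obtain $\sqrt T$ regret for increasing links with i.i.d. arms from a known density, without our lower bound on the slope. They leave adversarial arms open. Ma and Cai (2025), Dey et al. (2026) and Arya and Ong (2026) study other single-index models with stochastic contexts. We know of no earlier bound for unknown links that adapts to the total variance.

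**Techniques.** Lemma 7 is an information-ratio bound in the sense of Russo and Van Roy (2016). Lattimore (2021) and Bakhtiari et al. (2025) prove such bounds for convex ridge functions. Our sorting step resembles the inference argument of Kane et al. (2017). Converting the bound into an estimator by duality follows Lattimore and György (2021), and the optimistic score is related to Zhang (2022).

Smooth-LGLB uses the action centering of Krishnamurthy et al. (2018). It tolerates errors proportional to the gap, as in Liu et al. (2023). Weighted sums of lexicographic objectives also appear in Xue et al. (2026).

## B Auxiliary Lemmas

Define $\mathrm{gap}_t(x)=\sum_iw_i|\Delta_t^i(x)|\le2m$. Since $1/w_i\le3^{i-1}\Lambda_i$, it suffices to bound
$$\mathcal R=\sum_t\mathrm{gap}_t(x_t).$$
We assume $\Gamma\le T$, since otherwise the upper bounds are trivial. In particular, $L\gamma/v_m\le m^{-10}T^{-9}$.

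Extend the true links linearly to $\mathbb R$. Let $\theta_\circ^i\in\Theta$ be within $\gamma$ of $\theta_*^i$, and put $f_\circ^i(x)=\mu^i(x^\top\theta_\circ^i)$. Then $f_\circ^i\in\mathcal F$ and $|f_\circ^i-f^i|\le L\gamma$.

**Lemma 1** *For every $x\in\mathcal A_t$, we have $\mathrm{gap}_t(x)\le3\sum_iw_i\Delta_t^i(x)$. If $x_t^*\in\mathcal B_t$, then $|\Delta_t^i(a(\boldsymbol\theta_\circ))|\le6mL\gamma/v_m$ for every $i$.*

**Proof.** Write $\Delta_\pm^i$ for positive and negative parts. We have $\Delta^1\ge0$ and $\lambda\sum_{i>j}w_i\le w_j/2$. Assumption 3 therefore gives
$$\sum_iw_i\Delta_-^i\le\sum_j\Delta_+^j\,\lambda\sum_{i>j}w_i\le\tfrac12\sum_jw_j\Delta_+^j,$$
which proves the first claim.

The index gaps $\tilde\Delta^i=(x_t^*-x)^\top\theta_*^i$ satisfy Assumption 3 with $\lambda r$ in place of $\lambda$. Hence $\sum_iv_i|\tilde\Delta^i|\le3\sum_iv_i\tilde\Delta^i$. At $x=a(\boldsymbol\theta_\circ)$, the right side is at most $6m\gamma$. Finally, $|\Delta^i|\le L|\tilde\Delta^i|$. □

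The next lemma lists two standard consequences of the inequality of Freedman (1975).

**Lemma 2** *Let $X_t$ be adapted with $|X_t|\le b$, let $\mathbb E_t$ denote conditional expectation given the past, and put $l=\ln(T/\delta')$. With probability at least $1-\delta'$, the following hold for all partial sums up to time $T$.*

*(a) $|\sum(X_t-\mathbb E_tX_t)|\le C\big(\sqrt{l\sum X_t^2}+bl\big)$.*

*(b) If $X_t\ge0$, each of $\sum X_t$ and $\sum\mathbb E_tX_t$ is at most twice the other plus $Cbl$.*

**Lemma 3** *Let $z_1,\dots,z_N\in\mathbb R^d$ have norm at most 2. For at least $N/2$ indices $i$, every $\vartheta\in\mathbb R^d$ satisfies*
$$2|z_i^\top\vartheta|\le\gamma\|\vartheta\|+\Big(\sum_{j<i}(z_j^\top\vartheta)^2\Big)^{1/2}.$$

**Proof.** We use the determinant argument of Abbasi-Yadkori et al. (2011). With $A_i=\gamma^2I+\sum_{j<i}z_jz_j^\top$,
$$\prod_i\big(1+\|z_i\|^2_{A_i^{-1}}\big)=\frac{\det A_{N+1}}{\det A_1}\le\Big(1+\frac{4N}{d\gamma^2}\Big)^d\le\gamma^{-3d}.$$
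So at most $3d\ln(1/\gamma)/\ln(5/4)\le N/2$ indices have $\|z_i\|_{A_i^{-1}}>1/2$. Apply Cauchy–Schwarz to the others. □

**Lemma 4** *Let $a\ge4L\gamma$. Suppose that for each $t\le n$ we have $\|z_t\|\le2$, $\|\vartheta_t\|\le2L$, and*
$$|z_t^\top\vartheta_t|\ge a,\qquad\sum_{s<t}\Big(|z_s^\top\vartheta_t|-\frac a{2\sqrt N}\Big)_+\le B.$$
*Then $n\le N(1+2B/a)$.*

**Proof.** Assume $n\ge N$, and select a uniformly random $N$-subset of indices, kept in order. Call the $(s,t)$ summand above the *excess* of that pair. For at least $N/2$ selected indices $t$, Lemma 3 gives
$$2a\le\frac a2+\frac a2+\sum_{s<t,\ s\text{ selected}}\mathrm{excess}(s,t).$$
The total excess of the selected pairs is thus at least $Na/2$. Its expectation is at most $(N/n)^2nB$. Hence $n\le2NB/a$. □

## C Proof of Theorem 1

Lemmas 5 and 6 apply to both algorithms. For LF-LGLB, they concern a single epoch. Each concentration bound is applied conditionally on the start of an epoch. There are at most $T$ epochs, so for large $c_0$ all the bounds hold together with probability at least $1-\delta$. We work on that event.

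**Lemma 5** *We have $f_\circ^i\in\mathcal C_t^i$, and both $f^i$ and $f_\circ^i$ lie between $\underline f_t^i$ and $\overline f_t^i$. Moreover, $x_t^*\in\mathcal B_t$ and $\mathrm{gap}_t(x)\le6W_t$ for all $x\in\mathcal B_t$.*

**Proof.** Apply Lemma 2(a) to $(y_s^i-f_\circ^i(x_s))\mathbf 1\{s\in\mathcal E,x_s\in S\}$, whose conditional mean has size at most $L\gamma$. A union bound over $\mathcal S$ shows that $f_\circ^i$ satisfies (1).

By Lemma 1, $x_t^*$ maximizes $\sum_iw_if^i$, so it belongs to $\mathcal B_t$. For $x\in\mathcal B_t$, the definition of $\mathcal B_t$ gives $\sum_iw_i\Delta_t^i(x)\le2W_t$. Apply Lemma 1 again. □

The next lemma bounds the cost of probing. Roughly $1/u$ reward levels must be learned to reach accuracy $u$, and the proof pays for each of them only once.

**Lemma 6** *Let $Q=\sum_{t\in\mathcal E}\|\epsilon_t\|^2$. For every $u>0$,*
$$\sum_{t\in\mathcal E}W_t\mathbf 1\{W_t>u\}\le\widetilde O\big(\Gamma^2\sqrt{Q/u}+\Gamma^3/u\big).$$

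**Proof.** The claim is trivial for $u<1/T$. Fix an objective $i$ and a level $u\in[1/(mT),3]$, and let
$$\mathcal T=\{t\in\mathcal E:\overline f_t^i(x_t)-\underline f_t^i(x_t)\ge u\}.$$
It suffices to bound $u|\mathcal T|$ by the right side of the lemma. Summing over objectives and dyadic levels then gives the claim.

*Step 1: errors within a cell.* Set $h=u/(48r\sqrt N)\ge3L\gamma$. For $f=\mu(\cdot^\top\theta)\in\mathcal F$, write $\tilde f(x)=\mu([x^\top\theta])$, so that $|\tilde f-f|\le L\gamma$. Partition the unit ball into the cells
$$\mathcal J_k=\{x:kh\le\tilde f_\circ^i(x)<(k+1)h\}.$$
The number of nonempty cells is $n_h=O(1/h)$. Let $k(s)$ index the cell of $x_s$, and let $Q_k=\sum_{s\in\mathcal E,\,k(s)=k}(\epsilon_s^i)^2$.

For $g\in\mathcal C_t^i$, consider the sets
$$S^+=\mathcal J_k\cap\{\tilde g\ge(k+2)h\},\qquad S^-=\mathcal J_k\cap\{\tilde g<(k-1)h\}.$$
Both belong to $\mathcal S$ by monotonicity, and $g-f^i$ has constant sign on each. Let $A$ be the sum of $|g(x_s)-f^i(x_s)|$ over earlier probes in one of them. Combine (1) with Lemma 2(a) for the noise, and use $(g-f^i)^2\le2|g-f^i|$. This gives
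$$A\le\sqrt{\iota(2Q_k+4A)}+\sqrt{\iota Q_k}+2\iota.$$
Hence $2A\le B_k:=C(\sqrt{\iota Q_k}+\iota)$. Outside $S^+\cup S^-$, we have $|g-kh|\le3h$ on $\mathcal J_k$. On all of $\mathcal J_k$, we have $|f^i-kh|\le2h$. Therefore
$$\sum_{s\in\mathcal E,\ s<t,\ k(s)=k}\big(|g(x_s)-kh|-3h\big)_+\le B_k.\tag{6}$$
By Cauchy–Schwarz, $B:=\sum_kB_k\le C(\sqrt{\iota n_hQ}+\iota n_h)$.

*Step 2: removing the link.* For each $t\in\mathcal T$, some $g_t=\mu_t(\cdot^\top\theta_t)\in\mathcal C_t^i$ has $|g_t(x_t)-k(t)h|\ge u/3$. Define
$$\xi_{t,s}=x_s^\top\theta_t-\mu_t^{-1}(k(s)h).$$
Then $|\xi_{t,t}|\ge u/(3L)$. For $s<t$, we have $|\xi_{t,s}|\le(3h+b_{t,s})/\kappa$, where $b_{t,s}$ is the summand of (6) for $g_t$.

Let $n_t$ count the earlier rounds of $\mathcal T$ in the cell of $x_t$. Discard the rounds with $n_t\le24rB_{k(t)}/u$. There are at most $n_h+24rB/u$ of them. For each remaining round, let $z_t$ be $x_t$ minus the average of those $n_t$ earlier arms.

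The term $\mu_t^{-1}(kh)$ is constant within a cell. So $z_s^\top\theta_t$ equals $\xi_{t,s}$ minus the corresponding average of $\xi_{t,s'}$. With $a=u/(4L)$, it follows that
$$|z_t^\top\theta_t|\ge\frac u{3L}-\frac{3h}\kappa-\frac u{24L}\ge a,$$
$$|z_s^\top\theta_t|\le\frac a{2\sqrt N}+\frac{b_{t,s}+B_{k(s)}/n_s}\kappa\qquad(s<t).$$
Within a cell, the $n_s$ are distinct positive integers. The last fraction therefore sums over $s$ to at most $B(2+\ln T)/\kappa$. By Lemma 4, at most $N(1+8rB(2+\ln T)/u)$ rounds remain.

Thus $u|\mathcal T|=\widetilde O(\Gamma B)$. Substituting $n_h=\widetilde O(r\sqrt d/u)$ and $\iota=\widetilde O(d)$ completes the proof. □

We next show that candidates with different recommendations must disagree about rewards, whichever links they use.

**Lemma 7** *Let $(f,X)$ be a finitely supported random pair, with $f\in\mathcal F$ and $\|X\|\le1$. Let $X'$ have the law of $X$ and be independent of the pair. Put $g(x)=\mathbb Ef(x)$ and $I=\mathbb E(f(X')-g(X'))^2$. Then*
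$$\mathbb E\,\psi\big(f(X)-f(X')\big)\le\sqrt{DI}+1/T.$$

**Proof.** Fix $u\ge1/(2T)$ and $\ell\in\mathbb R$, and let $\mathcal H=\{g(X)\le\ell,\ f(X)\ge\ell+u\}$. We first prove
$$u\,\mathbb P(\mathcal H)\le r\sqrt{128(N+1)I}.\tag{7}$$
Assume $\mathbb P(\mathcal H)>0$. Draw $N+1$ independent pairs $(f_j,X_j)$ conditioned on $\mathcal H$. Label them so that $g_j=g(X_j)$ satisfies $g_0\ge\dots\ge g_N$. Write $f_i=\mu_i(\cdot^\top\theta_i)$ and $\phi_i=\mu_i^{-1}$, and define
$$z_j=X_j-X_{j-1},\qquad\xi_{ij}=X_j^\top\theta_i-\phi_i(g_j),\qquad\Xi_i^2=\sum_{j\ne i}\xi_{ij}^2.$$
For $i\ge1$, put $a_i=X_i^\top\theta_i-\phi_i(g_{i-1})$. Since $f_i(X_i)\ge g_0+u$,
$$a_i\ge u/L+\phi_i(g_0)-\phi_i(g_{i-1}).\tag{8}$$
We have $z_i^\top\theta_i\ge a_i-\Xi_i$. For $1\le j<i$,
$$z_j^\top\theta_i=-\big(\phi_i(g_{j-1})-\phi_i(g_j)\big)+\xi_{ij}-\xi_{i,j-1}.$$
The bracketed increments are nonnegative, and by (8) their sum is at most $a_i$. Hence $(\sum_{j<i}(z_j^\top\theta_i)^2)^{1/2}\le a_i+2\Xi_i$.

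For at least $N/2$ indices, Lemma 3 now gives $2(a_i-\Xi_i)\le\gamma+a_i+2\Xi_i$. By (8), these indices have $\Xi_i\ge u/(8L)$. Since $|f_i(X_j)-g_j|\ge\kappa|\xi_{ij}|$,
$$\sum_{i\ne j}\big(f_i(X_j)-g(X_j)\big)^2\ge\frac{Nu^2}{128r^2}.$$
The left side does not depend on the labeling, and its expectation is at most $N(N+1)I/\mathbb P(\mathcal H)^2$. This proves (7).

Now put $\bar f=\mathbb Ef(X)$, and cover $[\bar f-12u,\bar f+12u]$ by 24 intervals of length $u$. Applying (7) at their right endpoints gives
$$\mathbb P\big(f(X)-g(X)>2u\big)\le\mathbb P\big(|g(X)-\bar f|>12u\big)+Cr\sqrt{NI}/u.$$
Integrate over $u\in[1/(2T),1]$ to obtain
$$\mathbb E[f(X)-g(X)]\le\frac1T+\frac16\mathbb E|g(X)-\bar f|+\sqrt{DI}.$$
Finally, $\mathbb Eg(X)=\mathbb Ef(X')$, and Jensen's inequality gives $\mathbb E|g(X')-\bar f|\le\mathbb E|f(X')-f(X)|$. □

**Lemma 8** *In a scoring round, multipliers satisfying (2) exist, and $|\hat G_t|\le15m/\alpha$. Let $\hat\chi(x)=\sum_i\mathbb E_p\hat K^i(\cdot,x)^2$, and let $\mathbb E_t$ average over $x_t$ and $y_t$. Then:*

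*(a) $\hat\chi\le2mD/\pi$ and $\mathbb E_\rho\hat\chi\le2mD$;*

*(b) $\mathbb E_p\hat G_t\le m/T+C\pi W_t$;*

*(c) $\mathbb E_t\hat G_t(\boldsymbol\theta_\circ)\ge\frac16\mathbb E_q\mathrm{gap}_t-C/(\alpha T)$;*

*(d) $\mathbb E_p\hat G_t^2\le CDW_t+C\hat\chi(x_t)(W_t+\|\epsilon_t\|^2)$.*

**Proof.** Fix $i$, and consider a family $(f_{\boldsymbol\theta})$ with $f_{\boldsymbol\theta}\in\mathcal G^i_{\boldsymbol\theta}$. Apply Lemma 7 to $(f_{\boldsymbol\theta},a(\boldsymbol\theta))$ with $\boldsymbol\theta\sim p$. Over all $K$ satisfying the first two conditions of (2), the maximum of $\mathbb E_p\mathbb E_qKf_{\boldsymbol\theta}$ is $\sqrt{DI}$. Therefore
$$\max_{(f_{\boldsymbol\theta})}\min_K\ \mathbb E_p\big[G_{\boldsymbol\theta}(f_{\boldsymbol\theta})-\mathbb E_qKf_{\boldsymbol\theta}\big]\le1/T.$$
After restricting the functions to $\mathcal B_t$, both domains are finite-dimensional, convex and compact. The objective is concave in the family and affine in $K$. The minimax theorem gives (2).

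The bound on $|\hat G_t|$ follows because $|\hat K^i|\le2/\alpha$, while $|G_{\boldsymbol\theta}(f)|$, $|f-\underline f_t^i|$ and $|y_t^i-\underline f_t^i(x_t)|$ are at most 3.

(a) Put $\tilde K^i=K^iq/\rho$. Clipping and centering do not increase second moments under $p$, so $\hat\chi\le\chi q^2/\rho^2$. Now use $\rho\ge q/2$ and $\rho\ge\pi q\chi/(mD)$.

(b) The multiplier $\tilde K^i$ has zero $p$-mean, and $\mathbb E_\rho\tilde K^if=\mathbb E_qK^if$. Clipping changes it by at most $\alpha(\tilde K^i)^2$. Hence
$$\mathbb E_p\mathbb E_\rho|\hat K^i-\tilde K^i|\le4m\alpha D\le4m\pi.$$
On $\mathcal B_t$, every $f\in\mathcal G^i_{\boldsymbol\theta}$ has $0\le f-\underline f_t^i\le W_t/w_i$. So (2) gives $\mathbb E_pc^i\le1/T+4m\pi W_t/w_i$. The other terms of (4) have zero $p$-mean.

(c) By Lemma 5, $f_\circ^i\in\mathcal G^i_{\boldsymbol\theta_\circ}$, so $\boldsymbol\theta_\circ$ is never deleted. Taking $f=f_\circ^i$ in the definition of $c^i$ gives
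$$\mathbb E_t\hat G_t(\boldsymbol\theta_\circ)\ge\sum_iw_iG_{\boldsymbol\theta_\circ}(f_\circ^i)-2mL\gamma/\alpha.$$
By Lemma 1, $f_\circ^i(a(\boldsymbol\theta_\circ))-f_\circ^i(x)$ is within $1/T$ of $\Delta_t^i(x)$. The same lemma gives $\sum_iw_i\psi(\Delta_t^i(x))\ge\mathrm{gap}_t(x)/6$.

(d) By Lemma 5, each $f\in\mathcal G^i_{\boldsymbol\theta}$ varies by at most $14W_t/w_i$ on $\mathcal B_t$. Hence $w_i|c^i|\le CW_t(1+\mathbb E_\rho|\hat K^i|)$. Also, $w_i|y_t^i-\underline f_t^i(x_t)|\le W_t+|\epsilon_t^i|$. Square these bounds, and use (a) together with $W_t\le3m$. □

**Lemma 9** *An epoch with parameters $(\alpha,\pi)$ contributes at most $Cb$ to $\mathcal R$, where $b=\iota/\alpha$. Suppose also that $\pi\ge1/T$, and put $H=\min\{V_T,\pi\bar V_T\}$. Then throughout the epoch,*
$$Z\le\widetilde O\Big(\frac{\Gamma^2H}{\pi b}+\Phi(\pi)\Big),\qquad\Phi(\pi)=\min\big\{\pi T,\ \Gamma^2\sqrt{\pi T}+(\Gamma^4\pi TH)^{1/3}\big\}.$$

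**Proof.** Each increment of $Z$ is at most $C/\alpha$, so $Z\le Cb$ when the epoch ends.

Over the scoring rounds, the product
$$\prod_t\big(1-\eta\hat G_t(\boldsymbol\theta_\circ)\big)\exp\big(\eta\mathbb E_t\hat G_t(\boldsymbol\theta_\circ)\big)$$
is a nonnegative supermartingale. By Ville's inequality, it stays below $e^\iota$. The weight of $\boldsymbol\theta_\circ$ is therefore at least $\exp(\eta\sum\mathbb E_t\hat G_t(\boldsymbol\theta_\circ)-C\iota)$.

For $|z|\le1/2$, we have $1/(1-z)\le1+z+2z^2$. Deletions only reduce the total weight, so the total is at most $\exp\big(\sum(\eta\mathbb E_p\hat G_t+2\eta^2\mathbb E_p\hat G_t^2)\big)$. Comparing the two bounds and applying Lemma 8(b,c) gives
$$\sum_{\text{scoring}}\mathbb E_q\mathrm{gap}_t\le Cb+CZ\le Cb.$$
By Lemma 5, $\mathbb E_\rho\mathrm{gap}_t\le\mathbb E_q\mathrm{gap}_t+6\pi W_t$, and a probe costs at most $6W_t$. Both additional costs are at most a constant times the corresponding increment of $Z$. Lemma 2(b) converts conditional means into realized gaps, which proves the first claim.

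For the second claim, put $\mathcal W=\sum_{t\in\mathcal E}W_t$. The width $W_t$ is fixed before the probing coin is tossed, so Lemma 2(b) gives
$$\pi\sum_tW_t\le2\mathcal W+\widetilde O(1),\qquad|\mathcal E|\le2\pi T+\widetilde O(1).$$
We apply Lemma 2(b) to each noise sum twice, conditioning once after the arm is drawn and once before. Since $\alpha\hat\chi\le2m$, Lemma 8(a) yields
$$Q\le CH+\widetilde O(1),\qquad\sum_{\text{scoring}}\alpha\hat\chi(x_t)\|\epsilon_t\|^2\le C\frac{\alpha D}\pi H+\widetilde O(1).$$
Similarly, $\sum\alpha\hat\chi(x_t)W_t\le C\pi\sum_tW_t+\widetilde O(1)$. By Lemma 8(d),
$$Z\le C\mathcal W+C\alpha DH/\pi+\widetilde O(1).$$
Here $\alpha D=\iota D/b=\widetilde O(\Gamma^2/b)$.

It remains to bound $\mathcal W$. Put $n=|\mathcal E|$, so that $\mathcal W\le3mn$. If $n\ge1$, apply Lemma 6 with $u=\Gamma^2/\sqrt n+(\Gamma^4Q/n^2)^{1/3}$, and bound the remaining widths by $u$. This gives
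$$\mathcal W\le\widetilde O\big(\Gamma^2\sqrt n+(\Gamma^4nQ)^{1/3}\big).$$
Substituting the bounds on $n$ and $Q$ gives $\mathcal W\le\widetilde O(\Phi(\pi))$. □

**Proof of Theorem 1.** Fix $\pi=2^{-j}\ge1/T$. The epoch $(s,j)$ has budget $b=\iota D2^s$. By Lemma 9, it cannot exhaust this budget once $s\ge j$ and $b$ exceeds a polylogarithmic multiple of $\Gamma\sqrt{H/\pi}+\Phi(\pi)$. The budgets grow geometrically in $s$, and each value of $s$ has $s$ epochs. Summing the first claim of Lemma 9 gives
$$\mathcal R\le\widetilde O\big(\Gamma^2/\pi+\Gamma\sqrt{H/\pi}+\Phi(\pi)\big).\tag{9}$$
This holds simultaneously for all such $\pi$. By rounding, it holds for every $\pi\in[1/T,1/2]$. We make three choices, using $V_T\le\bar V_T\le T$.

*First bound.* Put $v=\max\{V_T/\Gamma^2,T^{1/3}\}$ and $\pi=(v/T^2)^{1/5}$. Since $H\le\Gamma^2v$, the expression in (9) is at most
$$\Gamma^2\big(1/\pi+\sqrt{v/\pi}+\sqrt{\pi T}+(\pi Tv)^{1/3}\big)\le4\Gamma^2v^{2/5}T^{1/5}.$$

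*Second bound.* Use $H\le\pi\bar V_T$ and $(\Gamma^4\pi^2T\bar V_T)^{1/3}\le\pi\bar V_T+\Gamma^2\sqrt{\pi T}$. The choice $\pi=\min\{T^{-1/3},\Gamma/\sqrt{\bar V_T}\}$ gives $\widetilde O(\Gamma^2T^{1/3}+\Gamma\sqrt{\bar V_T})$.

*Third bound.* If $\Gamma\le\sqrt T/2$, take $\pi=\Gamma/\sqrt T$, and use $H\le\pi T$ and $\Phi(\pi)\le\pi T$. Otherwise, $\mathcal R\le2mT$ suffices. □

## D Proof of Theorem 2

We first construct the forecaster, using the argument of Cesa-Bianchi et al. (1996).

**Lemma 10** *There is an online forecaster $\hat f_t$ with values in $[-1,1]$ such that, for all sequences $(x_t,y_t)$ satisfying Assumption 1 and all $f\in\mathcal F$,*
$$\sum_t(y_t-\hat f_t(x_t))^2\le4\sum_t(y_t-f(x_t))^2+C(L^2+\iota).$$

**Proof.** Consider the Hilbert space of functions on $[-1,1]$ with $\|\mu\|^2=\mu(-1)^2+\int\dot\mu^2$. Its reproducing kernel is $\mathsf k(u,u')=2+\min\{u,u'\}\le3$.

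For each $\theta\in\Theta$, start from $\mu_1=0$. Put $u_t=x_t^\top\theta$ and $\varrho_t=y_t-\mu_t(u_t)$, and update $\mu_{t+1}=\mu_t+\varrho_t\mathsf k(u_t,\cdot)/3$. Expanding the norm gives
$$\|\mu_{t+1}-\mu\|^2-\|\mu_t-\mu\|^2\le-\tfrac16\varrho_t^2+\tfrac23(y_t-\mu(u_t))^2.$$
Sum over $t$ and use $\|\mu\|^2\le1+2L^2$.

Now clip these predictions to $[-1,1]$ and combine them over $\theta$ by exponential weights. Squared loss on $[-1,1]$ is $1/8$-exp-concave, so this adds at most $8\ln|\Theta|$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). □

**Lemma 11** *For each objective $i$ and label $k$, there is a deterministic $\vartheta_k^i\in L\Theta$ with the following property. In every comparison round with $k_t^i=k$, all $x,x'\in\mathcal B_t$ satisfy*
$$\big|f^i(x)-f^i(x')-(x-x')^\top\vartheta_k^i\big|\le\nu|f^i(x)-f^i(x')|+2L\gamma.$$

**Proof.** Since $W_t\le w_m\tau$, Lemma 5 gives $|f^i(x)-k\tau|\le14\tau$ on $\mathcal B_t$. The set $\{z\in[-1,1]:|\mu^i(z)-k\tau|\le14\tau\}$ is an interval of length at most $28\tau/\kappa$. On this interval, $\dot\mu^i$ varies by at most $28M\tau/\kappa=\nu\kappa$.

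Fix one value $c_k$ of $\dot\mu^i$ there, and choose $\vartheta_k^i$ within $L\gamma$ of $c_k\theta_*^i$. The claim follows from the mean value theorem and $\kappa|(x-x')^\top\theta_*^i|\le|f^i(x)-f^i(x')|$. □

**Lemma 12** *With probability at least $1-\delta/2$, whenever the conclusions of Lemma 5 hold, we always have $\vartheta_k^i\in\mathcal V_k^i$. In that case, $\mathrm{gap}_t(x)\le4\Omega_t+8mL\gamma$ for all $x\in\mathcal B_t'$.*

**Proof.** We may assume $M\le T$, since Theorem 2 is otherwise trivial. There are $O(1/\tau)$ labels. Conditionally on the past, $Y_t^i$ has mean $f^i(a_t)-f^i(a_t')$.

Apply Lemma 2(a) to $2\varsigma_s(y_s^i-\hat f_s^i(x_s))$, multiplied by the signs in (5) and restricted to one label. Take a union bound over objectives, labels and pairs of net points. The centered part of each sum in (5) is then at most $\sqrt{\iota P_k^i}+\iota/2$.

We proceed by induction over comparison rounds. Suppose the inclusions hold in round $t$, and write $\vartheta_\circ^i=\vartheta^i_{k_t^i}$. Let $a_\circ\in\mathcal B_t'$ be a maximizer for $(\vartheta_\circ^i)$, and let $x\in\mathcal B_t'$ be a maximizer for $(\vartheta^i)$. Then
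$$(x_t^*-x)^\top\sum_iw_i\vartheta_\circ^i\le(a_\circ-x)^\top\sum_iw_i(\vartheta_\circ^i-\vartheta^i)\le\Omega_t.$$
Lemmas 1 and 11 give $\mathrm{gap}_t(x)/3\le\Omega_t+\nu\,\mathrm{gap}_t(x)+2mL\gamma$. Since $\nu\le1/12$, the gap bound follows.

Applying Lemma 11 to $a_t$ and $a_t'$ now gives
$$|\mathbb E_tY_t^i-z_t^\top\vartheta_\circ^i|\le8\nu\Omega_t/w_i+1/T.$$
The threshold in (5) covers the sum of these biases, so the inclusions persist. □

**Proof of Theorem 2.** Allot failure probability $\delta/2$ to Lemmas 5 and 6 and to the bound $\sum_t\|\epsilon_t\|^2\le CV_T+\widetilde O(1)$ from Lemma 2(b). Note that $1/\tau=\widetilde O(Mr^2d)$. Applying Lemma 6 with $u=w_m\tau$, the probing rounds contribute
$$\widetilde O\big(\Gamma^3\sqrt{MV_T/w_m}+\Gamma^5M/w_m\big)\tag{10}$$
to $\mathcal R$. By Lemma 12, the comparison rounds contribute at most $4\sum_t\Omega_t+1$.

Fix $i$ and $k$, and consider the comparison rounds with $k_t^i=k$. Put
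$$\omega_t^i=\max_{\vartheta,\vartheta'\in\mathcal V_k^i}z_t^\top(\vartheta-\vartheta')\le4L,$$
and let $\beta_k^i$ denote the final threshold. Applying (5) to both members of a maximizing pair gives $\sum_{s<t}|z_s^\top(\vartheta-\vartheta')|\le2\beta_k^i$.

By Lemma 4, for each $a\ge1/T$, at most $N(1+4\beta_k^i/a)$ of these rounds have $\omega_t^i\ge a$. Integrating over $a$ gives
$$\sum_{t:k_t^i=k}\omega_t^i\le1+4LN+4N\beta_k^i\ln(4LT).$$
Multiply by $w_i$, and sum over $i$ and the $O(1/\tau)$ labels. By the choice of $\nu$, the last term of $\beta_k^i$ contributes $\frac12\sum_t\Omega_t$. Hence, with $P=\sum_{i,k}P_k^i$,
$$\sum_t\Omega_t\le\widetilde O\big((rd+d^2)/\tau+d\sqrt{dP/\tau}\big).$$
Lemma 10 with $f=f_\circ^i$ gives $P\le\widetilde O(V_T+r^2+d)$. Thus $\sum_t\Omega_t\le\widetilde O(\Gamma^2\sqrt{MV_T}+\Gamma^3M)$, which is dominated by (10). Finally, $1/w_m\le C\Lambda_m$. □

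## E Proofs of Theorems 3 and 4

We construct one base instance and $J$ alternatives. Each alternative changes the mean of exactly one arm.

**Lemma 13** *Let $d$, $\zeta$ and $J$ be as in Theorem 3, and let $0<g\le1/(16J)$. Put $s_k=k/(4J)$. There are arms $a_k,b_k$ for $k\in[J]$, and models $(\theta_j,\mu_j)$ for $0\le j\le J$, with the following properties.*

*(i) The link $\mu_0$ is the identity. All links satisfy $|\dot\mu_j-1|\le\zeta$ and $|\ddot\mu_j|\le J$, and map $[-1,1]$ into itself.*

*(ii) In every model, $a_k$ has mean $s_k$. Arm $b_k$ has mean $s_k+g$ in model $k$, and mean $s_k-g$ in every other model.*

**Proof.** Choose unit vectors $u_1,\dots,u_J\in\mathbb R^{d-1}$ with $|u_j^\top u_k|\le c\zeta$ for $j\ne k$, where $c$ is small. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Define
$$a_k=(2s_k,0),\qquad b_k=(2(s_k-g),u_k/2),\qquad\theta_0=(1/2,0),\qquad\theta_j=(1/2,4gu_j).$$
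All have norm at most 1. For $j\ge1$, we have $a_k^\top\theta_j=s_k$ and $b_k^\top\theta_j=s_k-g+2g\,u_j^\top u_k$.

Fix a smooth function $\varphi$ that vanishes outside $(-1,1)$ and equals the identity on $[-1/2,1/2]$. With $h=1/(8J)$, set
$$\phi_j(z)=z-2h\sum_{k\ne j}(u_j^\top u_k)\,\varphi\Big(\frac{z-s_k}h\Big).$$
The summands have disjoint supports inside $[0,1/2]$. Hence $|\dot\phi_j-1|\le Cc\zeta$ and $|\ddot\phi_j|\le CcJ$. For small $c$, the inverse $\mu_j=\phi_j^{-1}$ satisfies (i).

Since $g\le h/2$, we have $\phi_j(s_k)=s_k$ for all $k$, and $\phi_j(s_k-g)=b_k^\top\theta_j$ for $k\ne j$. Also, $\phi_j(s_j+g)=s_j+g=b_j^\top\theta_j$. This proves (ii). □

Offer each pair $\{a_k,b_k\}$ for $\lfloor T/J\rfloor$ rounds, and offer only $a_1$ in any remaining rounds. Fix an integer $n$ with $1\le n\le T/(4J)$. All rewards are noiseless except possibly the first $n$ rewards of each $b_k$, which are independent. The rewards of $b_k$ have the same law in all models other than model $k$.

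**Lemma 14** *Suppose that for each $j$, the joint laws of the first $n$ rewards of $b_j$ in models $0$ and $j$ are within total variation $1/4$. Then every learner has expected regret greater than $Jng/2$ in model $0$, or at least $gT/(16J)$ in some model $j\ge1$.*

**Proof.** Let $n_j$ count the plays of $b_j$. The expected regret in model $0$ is at least $ng\sum_j\mathbb P_0(n_j>n)$. If it is at most $Jng/2$, then some $j$ has $\mathbb P_0(n_j\le n)\ge1/2$.

The event $\{n_j\le n\}$ is determined by the learner's randomness, the rewards of the other arms, and the first $n$ rewards of $b_j$. Hence $\mathbb P_j(n_j\le n)\ge1/4$. On this event, the regret in model $j$ is at least $g(\lfloor T/J\rfloor-n)\ge gT/(4J)$. □

**Proof of Theorem 3.** (a) Take $g=1/(16J)$ and $n=J$, and make model $0$ noiseless. In model $j$, let each of the first $n$ rewards of $b_j$ be
$$s_j-g+\tfrac12\,\mathrm{Bernoulli}(4g).$$
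Its mean is $s_j+g$, and its variance is at most $g$. The total variation distance in Lemma 14 is at most $4gn=1/4$. Moreover, $V_T\le ng\le1$ and $\bar V_T\le gT/J\le T/J^2$. Lemma 14 gives the claim.

(b) Take
$$n=\Big\lfloor\frac T{4J^2}\Big\rfloor,\qquad g=\frac1{16}\min\Big\{\frac1J,\ \frac1{\sqrt n},\ \frac{\sqrt{V/J}}n\Big\},\qquad\sigma=8g\sqrt n\le\frac12.$$
Let the first $n$ rewards of $b_k$ take the values $s_k-g\pm\sigma$. Their probabilities are $1/2\pm g/\sigma$ in model $k$, and $1/2$ in every other model. The means agree with Lemma 13, and $V_T\le Jn\sigma^2\le V$.

The Kullback–Leibler divergence per reward is at most $4g^2/\sigma^2=1/(16n)$. Pinsker's inequality therefore verifies the hypothesis of Lemma 14. Since $T/J\ge4Jn$, some model has expected regret at least
$$\frac{Jng}4=\frac1{64}\min\{n,\ J\sqrt n,\ \sqrt{JV}\}.$$
Finally, use $n\ge T/(8J^2)$. □

**Proof of Theorem 4.** For the upper bound, set $\delta=1/T$. Run Smooth-LGLB if the first term of $\Psi$ is the smallest, and LF-LGLB otherwise. Theorems 1 and 2 give the claim.

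For the lower bound, take $\zeta=\min\{1-\kappa,L-1,1/2\}$. Since $V\ge1$, the two parts of Theorem 3 together give
$$\mathfrak R(T,V,M)\ge c\min\big\{J+\sqrt{JV},\ T/J^2,\ \sqrt T\big\}$$
for every positive integer $J\le\min\{M,\sqrt T/2\}$. Put $J_*=\min\{T^{1/3},(T^2/V)^{1/5}\}$, which lies in $[1,\sqrt T/2]$. It satisfies
$$\max\{J_*,\sqrt{J_*V}\}=T/J_*^2=\max\{T^{1/3},V^{2/5}T^{1/5}\}.$$
Choosing $J=\lfloor\min\{M,J_*\}\rfloor$ yields $\mathfrak R(T,V,M)\ge c\Psi$. □
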